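\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\widehat H}
\newcommand{\Bb}{\bar B}

\begin{document}
\title{Global Rates and Hessian Sample Sizes for Newton-Sketch and Subsampled Newton Methods on Logistic Regression with Centered Log-Concave Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton's method and its sketched and subsampled variants usually solve logistic regression problems in few iterations, yet their global guarantees deteriorate with the condition number or with the norm of the solution. We remove both dependencies when the $n$ feature vectors are independent draws from a centered log-concave distribution on $\R^d$. The covariance, the labels and the $\ell_2$ regularization parameter are arbitrary. Let $B\ge2$, and let $n$ exceed $Bd$ by suitable logarithmic factors. We prove that, with high probability, the usual line search methods started at the origin converge linearly, at a rate that is an absolute constant, for as long as the objective exceeds $1/B$. Apart from terms polylogarithmic in the iteration count and the failure probability, this takes $O(d)$ rows of a randomized Hadamard sketch, or $O(Bd)$ uniformly sampled Hessians. The factor $B$ cannot be avoided. Consider Gaussian features, no regularization, exact linear solves, large $n$ and an optimal value of order $1/B$. Near the solution, a sample of size $Bd/s\ge\max\{d,B\}$ then removes an expected fraction $O(s^{-1}\log s)$ of the error, whatever the steplength.
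\end{abstract}

\section{Introduction}

This paper concerns the behavior of second order methods on the classification problem
\begin{equation}\label{problem}
\min_{w\in\R^d}F(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_ix_i^Tw}\big)+\frac\lambda2\|w\|^2,
\end{equation}
where $x_i\in\R^d$, $y_i\in\{-1,1\}$ and $\lambda\ge0$. We write $F^*=\inf F$.

Berahas, Bollapragada and Nocedal \cite{BBN} used this problem to compare two Hessian approximations inside a line search Newton method: the randomized Hadamard sketch and uniform subsampling. In their experiments both methods coped well with ill conditioning, and the best sketch was much smaller than the best subsample. Their analysis explains neither observation. It is local, and its sample and sketch sizes grow with the square of a condition number, which for \eqref{problem} is proportional to $1/\lambda$. Two questions remain. How many iterations do the methods need from a cold start? And what determines how much larger a subsample must be than a sketch?

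We answer both questions for features drawn from a centered log-concave distribution. This class contains all centered Gaussian laws and the uniform laws on centered convex bodies. No model is assumed for the labels. Suppose that $nF^*$ exceeds $d$ by suitable logarithmic factors. Then Theorem~\ref{main} shows that Newton's method, Newton-Sketch and the subsampled Newton method, started at zero with an Armijo line search, reach accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations with high probability. The rate does not depend on the dimension, the covariance, $\lambda$ or the norm of the solution. Up to additive logarithmic terms in $d$, it suffices to use
\[
m=O(d)\ \text{ sketch rows}\qquad\text{or}\qquad T=O(d/F^*)\ \text{ sampled Hessians.}
\]
Theorem~\ref{lower} shows that the second size is of the right order for unregularized Gaussian problems with large $n$ and exact solves, among samples of size at least $\max\{d,2/F^*\}$. In that setting the price of subsampling relative to sketching is the reciprocal of the optimal training loss.

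The methods themselves go back to \cite{BCNN,PW}. For smooth strongly convex functions, their known global rates depend on the condition number \cite{BoBN,RM}, as do those of classical inexact Newton methods; see \cite{LR} for a recent account. The guarantees for Newton-Sketch that are free of the condition number \cite{PW,LWP} assume self-concordance, which the logistic loss lacks. Bach's substitute for this property \cite{Bach} has led to trust region, path following and regularized Newton methods \cite{KSJ,MBR,Doikov} and to accelerated methods \cite{Carmon}. Their bounds hold for arbitrary data, but grow like a positive power of the distance to the solution, the power being $2/3$ with acceleration. Sufficient sample sizes for subsampling have been given in terms of coherence \cite{LWZ}. For a general matrix, a Hadamard sketch needs order $d\log d$ rows \cite{Tropp}.

The work closest to our model is statistical. Chardon, Lerasle and Mourtada \cite{CLM}, following \cite{OB}, study the maximum likelihood estimator under Gaussian and more general designs, including log-concave ones. We take from them the shape of the Hessian: at a point of norm $b$, the curvature is of order $b^{-3}$ in the radial direction and $b^{-1}$ in the others. For Gaussian features and labels from a logistic model of signal strength $B$, order $Bd$ observations are needed for the estimator to exist \cite{CS,CLM}. Our condition on $n$ is of this size up to logarithms. Erdogdu \cite{Erdogdu} used the Gaussian Hessian to design a different second order method.

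The new step in our analysis concerns the dynamics. A Newton step removes a fixed fraction of the error if the product of the objective and the norm of the iterate is bounded. We call such iterates \emph{calibrated}. The level sets of $F$ can contain points that are far from calibrated, and the line search does not exclude them. We prove that the Newton equations themselves do.

The methods are described in Section~\ref{sec:methods}. Section~\ref{sec:analysis} contains the global analysis and the work complexity, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:final} discusses the scope of the results. Two probabilistic lemmas are proved in the appendices.

\section{The Stochastic Newton Methods}\label{sec:methods}

Let $\ell(z)=\log(1+e^{-z})$ and $\phi=\ell''$, so that $\frac14e^{-|z|}\le\phi(z)\le e^{-|z|}$. We denote the loss and its Hessian by
\[
L(w)=\frac1n\sum_{i=1}^n\ell(y_ix_i^Tw),\qquad H(w)=\frac1n\sum_{i=1}^n\phi(x_i^Tw)\,x_ix_i^T .
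\]
Starting from $w_0=0$, iteration $k$ draws a fresh estimate $\Hh_k$ of $H(w_k)$ and sets $A_k=\Hh_k+\lambda I$. It computes any direction $p_k$ with
\begin{equation}\label{inexact}
\|p_k-\bar p_k\|_{A_k}\le\zeta\|\bar p_k\|_{A_k},\qquad \bar p_k=-A_k^{-1}\nabla F(w_k),
\end{equation}
where $\|v\|_A^2=v^TAv$ and $0\le\zeta<1$. This is the error that the conjugate gradient (CG) method minimizes. If $A_k$ is singular we set $p_k=0$. Then $w_{k+1}=w_k+\alpha_kp_k$, where $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ for which
\begin{equation}\label{armijo}
F(w_k+\alpha p_k)\le F(w_k)+\tfrac14\alpha\nabla F(w_k)^Tp_k .
\end{equation}
Thus $F(w_k)$ is nonincreasing and at most $\log2$. Newton's method takes $\Hh_k=H(w_k)$. The other two choices are also unbiased.

\subsection*{Sketched Hessians}
Let $Z$ have rows $(\phi(x_i^Tw_k)/n)^{1/2}x_i^T$, padded with zero rows so that their number $n'$ is a power of two. Let $W$ be the orthogonal Hadamard matrix of order $n'$, and $D$ a diagonal matrix of independent random signs. The Newton-Sketch method forms $S$ from $m$ rows of $\sqrt{n'}\,WD$, drawn uniformly with replacement, and uses $\Hh_k=\frac1m(SZ)^TSZ$.

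\subsection*{Subsampled Hessians}
The subsampled Newton (SSN) method draws $T_k$ indices uniformly with replacement. It takes $\Hh_k$ to be the average of $\phi(x_i^Tw_k)x_ix_i^T$ over these indices.

\subsection*{Notation}
The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\section{Global Convergence Analysis}\label{sec:analysis}

Fix a level $B\ge2$, a failure probability $\delta\in(0,\frac12)$ and a number of iterations $N\ge1$. Put $\beta=\log(N/\delta)$.

\subsection*{Assumptions}
\begin{enumerate}
\item[A.1] \textbf{(Centered Log-Concave Features)} The vectors $x_1,\dots,x_n$ are independent and have a common log-concave density on $\R^d$, $d\ge2$, with mean zero and covariance $\Sigma\succ0$.
\item[A.2] \textbf{(Size of the Data Set)} $n\ge C_0B\,(d+\beta^2+\log^2n)\log^3B$.
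\item[A.3] \textbf{(Size of the Hessian Approximation)} The method is Newton's method, or Newton-Sketch with $m\ge C_0(d+\beta^2)$, or SSN with
\[
T_k\ge C_0(d+\beta)\min\{B,\,1/F(w_k)\}.
\]
\end{enumerate}
Assumption A.3 permits the constant sample size $C_0B(d+\beta)$. It also permits a rule that needs only the current objective value. The labels may be chosen after the features have been seen.

\begin{thm}\label{main}
There are absolute constants $C_0,C,\zeta_0>0$ and $\rho\in(0,1)$ with the following property. Suppose that A.1--A.3 hold and $\zeta\le\zeta_0$. With probability at least $1-\delta$ over the features, the following is true for every labeling and every $\lambda\ge0$. With probability at least $1-2\delta$ over the Hessian estimates, every iterate with $k\le N$ and $F(w_k)>1/B$ satisfies
\begin{equation}\label{rate}
F(w_k)-F^*\le\rho^k/\delta ,
\end{equation}
and also
\begin{equation}\label{calib}
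C^{-1}\le(1+\|w_k\|_\Sigma)\,F(w_k)\le C,\qquad F(w_k)\ge C^{-k-1}.
\end{equation}
\end{thm}

If $F^*>1/B$, the restriction on $F(w_k)$ is void. This is so, for example, when every linear classifier errs on a fraction at least $2/B$ of the data. In all cases, including separable data with $\lambda=0$, we obtain $F(w_k)-F^*\le\max\{1/B,\rho^k/\delta\}$.

When $F^*$ is small and exceeds $1/B$, the last inequality in \eqref{calib} shows that reaching $F(w_k)\le2F^*$ takes order $\log(1/F^*)$ iterations even with exact Hessians. In this phase, a sketch with $O(d)$ rows therefore loses only a constant factor against Newton's method.

\subsection{The Geometry of the Loss}

The substitution $x\mapsto\Sigma^{-1/2}x$, $w\mapsto\Sigma^{1/2}w$ preserves \eqref{inexact}, \eqref{armijo} and the construction of $\Hh_k$. In all proofs we may therefore assume that
\[
\Sigma=I,\qquad F(w)=L(w)+\tfrac12\|w\|_\Lambda^2,\qquad A_k=\Hh_k+\Lambda,
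\]
where $\Lambda\succeq0$ is arbitrary. Define
\[
b(w)=\sqrt{1+\|w\|^2},\qquad |v|_w^2=v^T(I+ww^T)^{-1}v=\min\{s^2+\|h\|^2: v=sw+h\}.
\]
Then $\|v\|\le b(w)|v|_w$, and $|tw+q|_w^2=t^2\|w\|^2/b(w)^2+\|q\|^2$ for $q\perp w$. Moreover,
\begin{equation}\label{stable}
|w'-w|_w\le\tfrac12\quad\Longrightarrow\quad \tfrac12\le\frac{b(w')}{b(w)}\le\tfrac32,\qquad \tfrac23|v|_w\le|v|_{w'}\le2|v|_w .
\end{equation}
The first pair of inequalities follows from $\|w'-w\|\le b(w)/2$. For the second, the identity $sw+h=sw'+h-s(w'-w)$ gives $|v|_{w'}\le(1+|w'-w|_{w'})|v|_w$, and the same holds with $w$ and $w'$ exchanged. The choice $v=w'-w$ shows that $|w'-w|_{w'}\le1$, and \eqref{stable} follows.

The next lemma collects all that we use about the data. It is proved in Appendix~\ref{app:data}.

\begin{lem}\label{data}
There are absolute constants $a\ge1$, $\gamma\in(0,1)$ and $C_1$ such that the following holds under A.1. If $\Bb\ge C_1$ and $n\ge C_1\Bb(d+\log^2(n/\delta))\log^3\Bb$, then with probability at least $1-\delta$, for all labelings, all $v$, and all $w$ with $b=b(w)\le\Bb$:
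\begin{enumerate}
\item[\rm(P1)] $|v|_w^2/(ab)\le v^TH(w)v\le a|v|_w^2/b$.
\item[\rm(P2)] $L(w)\ge1/(ab)$ and $0\le L(w)-w^T\nabla L(w)\le a/b$.
\item[\rm(P3)] $\|v\|/a\le\frac1n\sum_i|x_i^Tv|\le a\|v\|$.
\item[\rm(P4)] If $\|w\|\ge1/\gamma$, $b\le\Bb/2$, $e\perp w$ is a unit vector and $|r|\le\gamma\|w\|$, then $e^TH(w+re)e\le1.04\,e^TH(w)e$.
\item[\rm(P5)] If $v^TH(w)v=1$, then $\frac1n\sum_i\min\{\phi(x_i^Tw)(x_i^Tv)^2,\,ab\}\ge1-200^{-2}$.
\end{enumerate}
\end{lem}

We call an estimate $\Hh$ \emph{admissible} at $w$ if
\[
\Hh\succeq0.9\,H(w)\qquad\text{and}\qquad w^T\Hh w\le2a/b(w).
\]
The exact Hessian is admissible by (P1). We ask for an upper bound on $\Hh$ in one direction only, which helps to avoid a factor $\log d$ in the sizes. The following lemma is proved in Appendix~\ref{app:hess}.

\begin{lem}\label{hess}
Suppose that (P1)--(P5) hold, $b(w)\le\Bb$ and $n\ge C\Bb(d+\beta)$. A sketch with $m\ge C(d+\beta^2)$ rows is admissible at $w$ with probability at least $1-\delta/N$. The same is true of a subsample of size $T\ge Cb(w)(d+\beta)$.
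\end{lem}

\subsection{The Iterates Remain Calibrated}

Consider one iteration from $w$ to $w^+$. We omit the argument $w$ from $b,L,F,H$ and their derivatives, and write $\nu=\|\bar p\|_A$.

\begin{lem}\label{invariant}
There are absolute constants $K,\Gamma\ge2$ and $\zeta_0\in(0,\frac12)$ with the following property. Suppose that (P1)--(P4) hold, $\Gamma b\le\Bb$, $F\le\log2$, $bF\le K$, $\Hh$ is admissible and $\zeta\le\zeta_0$. Then
\[
b(w^+)F(w^+)\le K,\qquad b(w^+)\le\Gamma b,\qquad \nu\le CK/\sqrt b .
\]
\end{lem}

\begin{proof}
The constants $C$ and $\Gamma$ below do not depend on $K$. We choose $K$ after them, and $\zeta_0$ last. By (P1) and admissibility,
\begin{equation}\label{compare}
|v|_w\le C\sqrt b\,\|v\|_{\Hh}\le C\sqrt b\,\|v\|_A .
\end{equation}
In Steps 1--4 we assume $b>b_0$, where $b_0$ is a large absolute constant. The constants in those steps do not depend on $b_0$.

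\emph{Step 1: the gradient orthogonal to $w$.} Let $e\perp w$ be a unit vector. Put $M=1.04\,e^THe\ge1/(ab)$ and $r=\sqrt{2L/M}$. Then $r\le\sqrt{2ab}\le\gamma\|w\|$. Since the loss is nonnegative, (P4) gives $0\le L(w\pm re)\le L\pm re^T\nabla L+Mr^2/2$. Hence $|e^T\nabla L|\le\sqrt{2LM}$, that is,
\begin{equation}\label{transverse}
|q^T\nabla L|\le\sqrt{2.08\,L}\;\|q\|_H\qquad\text{for all }q\perp w .
\end{equation}

\emph{Step 2: the exact Newton point.} Write $\hat w=w+\bar p=tw+q$ with $q\perp w$. The Newton equation reads $\nabla L+\Hh\bar p+\Lambda\hat w=0$. Its inner product with $\hat w$ gives
\begin{equation}\label{identity}
\|\hat w\|_\Lambda^2+\|\bar p\|_{\Hh}^2+tL=t\,(L-w^T\nabla L)-w^T\Hh\bar p-q^T\nabla L .
\end{equation}
Put $\tau=bL$ and $X=\|\bar p\|_{\Hh}/\sqrt L$. Note that $1/a\le\tau\le\min\{K,b\}$. We bound the three terms on the right of \eqref{identity} by (P2), by admissibility and by \eqref{transverse}, respectively. For the last we use
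\[
\|q\|_H\le\|\bar p\|_{\Hh}/\sqrt{0.9}+|t-1|\sqrt{a/b}.
\]
After division by $L$, and because $\sqrt{2.08/0.9}<1.53$, we obtain
\begin{equation}\label{key}
\|\hat w\|_\Lambda^2/L+X^2+t\le1.53\,X+C\tau^{-1/2}(1+X+|t|).
\end{equation}
Applying \eqref{compare} to $\bar p$ also gives
\begin{equation}\label{tq}
|t-1|+\|q\|\le C\sqrt\tau\,X .
\end{equation}

Choose $\tau_0$ so that the coefficient $C\tau^{-1/2}$ in \eqref{key} is at most $0.01$ for $\tau\ge\tau_0$. For such $\tau$, and $t\ge0$, we have $0.99\,t\le0.01+1.54X-X^2<0.61$. Therefore
\begin{equation}\label{inward}
\tau\ge\tau_0\quad\Longrightarrow\quad t\le2/3 .
\end{equation}
In words, when the loss is large compared with $1/b$, the Newton step points inward.

For every $\tau\ge1/a$, inequality \eqref{key} implies the first bound in
\begin{equation}\label{crude}
\|\hat w\|_\Lambda^2/L+X^2\le C(1+|t|)\le C\tau .
\end{equation}
Inserting \eqref{tq} into that bound gives $X\le C\sqrt\tau$, and then \eqref{tq} gives the second one. Since $\|w\|_\Lambda^2\le2K/b$, it follows that
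\[
\nu\le\|\bar p\|_{\Hh}+\|\hat w\|_\Lambda+\|w\|_\Lambda\le CK/\sqrt b .
\]
We take $\zeta_0=c/K$, with $c$ so small that \eqref{inexact} and \eqref{compare} yield $|p-\bar p|_w\le0.01$ and $\|p-\bar p\|_\Lambda^2\le1/b$. Then
\[
w+p=t'w+q',\qquad q'\perp w,\qquad |t'-t|\le0.02,\qquad\|q'-q\|\le0.01 .
\]

\emph{Step 3: the case $t'\le3/4$.} Here $1+|t|\le C(1-t')$. By \eqref{tq}, \eqref{crude} and $\tau\le b$, the vector $u=q'/(1-t')$ satisfies $\|u\|\le C\sqrt b\le\|w\|/2$. The trial points are
\[
w+\alpha p=(1-\theta)w+\theta u,\qquad\theta=\alpha(1-t'),
\]
and their norm is at most $\|w\|$ for $0\le\theta\le4/3$.

Suppose that the accepted point had $\theta>4/3$. By convexity, the point $w''=(4u-w)/3$ would satisfy $L(w'')\le F(w'')\le\log2$. Since $\ell(z)\ge\max\{-z,0\}$ and $w=4u-3w''$,
\[
|x_i^Tw|\le\ell(y_ix_i^Tw)+3\,\ell(y_ix_i^Tw'')+4|x_i^Tu| .
\]
Averaging and using (P3) gives $\|w\|/a\le4\log2+4a\|u\|\le C\sqrt b$. This is false when $b_0$ is large. Hence $b(w^+)\le b$ and $b(w^+)F(w^+)\le bF\le K$.

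\emph{Step 4: the case $t'>3/4$.} Now $t>2/3$, so $\tau<\tau_0$ by \eqref{inward}. From \eqref{tq} and \eqref{crude},
\[
t'+\|q'\|\le C,\qquad L\le C/b,\qquad\|w+p\|_\Lambda^2\le C/b .
\]
For $\alpha\in[0,1]$, write $w_\alpha=w+\alpha p=t_\alpha w+\alpha q'$, where $3/4\le t_\alpha\le C$. Then $3b/4\le b(w_\alpha)\le\Gamma b$ for an absolute constant $\Gamma$. The representation
\[
p=\frac{t'-1}{t_\alpha}(w_\alpha-\alpha q')+q'
\]
shows that $|p|_{w_\alpha}\le C$, so $p^TH(w_\alpha)p\le C/b$ by (P1). Also $|p^T\nabla L|\le C/b$, by (P2) and \eqref{transverse}. Taylor's formula gives $L(w+p)\le C/b$, and so $F(w+p)\le C/b$. On the other hand,
\[
-p^T\nabla F=-p^T\nabla L+\|w\|_\Lambda^2-w^T\Lambda(w+p)\le\tfrac32\|w\|_\Lambda^2+C/b\le3F+C/b .
\]
For $\alpha=1$, the right side of \eqref{armijo} is thus at least $F/4-C/b$. Either the unit step is accepted, or $F\le C/b$ already. In both cases $F(w^+)\le C/b$. Hence $b(w^+)F(w^+)\le C\Gamma$, and we take $K\ge C\Gamma$.

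\emph{Step 5: the case $b\le b_0$.} Here $\Hh\succeq cI$, $\|\nabla L\|\le a$ by (P3), and $\|w\|_\Lambda^2\le2\log2$. Thus $\nu\le\|\nabla L\|_{\Hh^{-1}}+\|w\|_\Lambda\le C$, so $\|p\|\le C$ and $b(w^+)\le C$. The claims hold after enlarging $\Gamma$ and $K$.
\end{proof}

\subsection{Linear Convergence and Work Complexity}

\begin{lem}\label{progress}
Under the hypotheses of Lemma~\ref{invariant}, the accepted steplength is at least $c$. Let $G=H+\Lambda$ and $v=G^{-1}\nabla F$. If in addition $v^TAv\le2v^TGv$, then
\[
F(w^+)-F^*\le(1-c)(F-F^*).
\]
\end{lem}

\begin{proof}
We may assume $\nabla F\ne0$. Put $R=1/(2\sqrt{ab})$. If $\|h\|_G\le R$, then $|h|_w\le\frac12$ by (P1). By \eqref{stable} and (P1),
\begin{equation}\label{ball}
G/(8a^2)\preceq\nabla^2F(w+h)\preceq8a^2G .
\end{equation}
Let $\nu_*=\|v\|_G$. On this ball, $F(w+h)\ge F-\nu_*\|h\|_G+\|h\|_G^2/(16a^2)$. If $\nu_*<R/(16a^2)$, the objective exceeds $F(w)$ on the boundary. By convexity the ball then contains a global minimizer, and $F-F^*\le4a^2\nu_*^2$. Otherwise $\nu_*^2\ge c/b\ge cF/K$, by calibration. Since $F^*\ge0$, in both cases
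\begin{equation}\label{PL}
\nu_*^2\ge c\,(F-F^*).
\end{equation}

By \eqref{inexact} and admissibility, $-p^T\nabla F\ge\nu^2/2$ and $\|p\|_G\le2\nu$. Lemma~\ref{invariant} gives $\nu\le CR$. Hence, for all $\alpha$ below an absolute constant, $\alpha p$ lies in the ball and
\[
F(w+\alpha p)\le F+\alpha p^T\nabla F+16a^2\alpha^2\nu^2\le F+\tfrac14\alpha p^T\nabla F .
\]
The accepted steplength is therefore at least $c$, and $F-F(w^+)\ge c\nu^2$. Finally, $\nu^2\ge(v^T\nabla F)^2/v^TAv\ge\nu_*^2/2$, and \eqref{PL} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\Bb=\max\{\Gamma KB,C_1\}$. For large $C_0$, Assumption A.2 implies the conditions on $n$ in Lemmas~\ref{data} and~\ref{hess}. Fix features that satisfy (P1)--(P5), a labeling, and $\lambda$.

Let $\mathcal E_k$ be the event that $F(w_j)>1/B$ and $\Hh_j$ is admissible for all $j<k$. We claim that on $\mathcal E_k$,
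\begin{equation}\label{induct}
b(w_k)F(w_k)\le K,\qquad b(w_k)\le\Gamma^k .
\end{equation}
This holds for $k=0$. If it holds for $k$ and $F(w_k)>1/B$, then $\Gamma b(w_k)\le\Bb$. Lemma~\ref{invariant} then gives \eqref{induct} for $k+1$ on $\mathcal E_{k+1}$.

Since $b(w_k)\le K/F(w_k)$, Assumption A.3 supplies the sizes required by Lemma~\ref{hess}. Consider the first inadmissible estimate drawn while the objective exceeds $1/B$. A union bound shows that, with probability at least $1-\delta$, the event $\mathcal E_k$ holds for all $k\le N$ with $F(w_k)>1/B$. Together with \eqref{induct} and (P2), this proves \eqref{calib}.

Let $\Delta_k=(F(w_k)-F^*)\mathbf 1_{\mathcal E_k}$. The vector $v$ in Lemma~\ref{progress} is determined by the past, and $\Hh_k$ is unbiased. By Markov's inequality, $v^TA_kv\le2v^TGv$ with conditional probability at least $\frac12$. On that event $\Delta_{k+1}\le(1-c)\Delta_k$, and always $\Delta_{k+1}\le\Delta_k$. With $\rho=1-c/2$, the sequence $\rho^{-k}\Delta_k$ is therefore a nonnegative supermartingale, and it starts below one. By the maximal inequality, it stays at most $1/\delta$ with probability at least $1-\delta$. This proves \eqref{rate}.
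\end{proof}

\begin{cor}\label{work}
In Theorem~\ref{main}, let $\epsilon\in(0,1)$ and $N=\lceil\log(1/(\epsilon\delta))/\log(1/\rho)\rceil$. Suppose that $F^*>1/B$ and $d\ge\beta^2$. Use the smallest sizes allowed by A.3, and let $\bar r\le d$ bound the number of CG iterations used to satisfy \eqref{inexact}. With the probabilities stated in the theorem, $F(w_N)-F^*\le\epsilon$, and the number of arithmetic operations is
\begin{align*}
&O\big((n\log n+\bar rd)\,d\log(1/(\epsilon\delta))\big)&&\text{for Newton-Sketch,}\\
&O\big((n+\bar rd/F^*)\,d\log(1/(\epsilon\delta))\big)&&\text{for SSN.}
\end{align*}
\end{cor}

\begin{proof}
By Lemma~\ref{progress}, each iteration evaluates one gradient and $O(1)$ function values, at a cost of $O(nd)$. Forming $SZ$ costs $O(nd\log n)$. A CG iteration costs $O(md)$ or $O(T_kd)$, respectively.
\end{proof}

The corresponding bounds in \cite{BBN} are $O((n+\kappa^4d^2)d\log(1/\epsilon))$ and $O((n+\bar r\sigma^2/\mu^2)d\log(1/\epsilon))$. There $\mu$, $\kappa$ and $\sigma^2$ bound the smallest eigenvalue, the condition number and the variance of the component Hessians. Those bounds need no distributional assumption, but they hold only near the solution. In Corollary~\ref{work}, conditioning enters only through $\bar r\le d$.

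\section{A Lower Bound for Hessian Subsampling}\label{sec:lower}

For $\lambda=0$, any estimate built from fewer than $d$ rows is singular, so $m=O(d)$ cannot be improved. We now show that SSN needs the additional factor $1/F^*$. It is not enough to show that a smaller sample underestimates the Hessian, because a line search corrects errors of scale. We prove that the direction itself is poor.

\begin{thm}\label{lower}
There is an absolute constant $C_2$ with the following property. Let the features be independent $N(0,\Sigma)$ vectors, and let $\lambda=\zeta=0$. Fix $d$, $B$ and a sample size $T\ge\max\{d,B\}$ such that $s=Bd/T\ge C_2$. With probability tending to one as $n\to\infty$, the following holds for every labeling with $1/B<F^*\le2/B$. At every $w$ with $F(w)-F^*\le F^*/C_2$, the SSN direction $p$ satisfies
\[
\E\Big[\min_{\alpha\in\R}F(w+\alpha p)\Big]-F^*\ge\Big(1-\frac{C_2\log s}{s}\Big)\big(F(w)-F^*\big).
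\]
\end{thm}

Such labelings arise from the logistic model with a suitable signal strength. In the stated region, SSN with any monotone line search needs at least order $s/\log s$ iterations to halve the expected error. Newton-Sketch converges at the rate \eqref{rate} on the same data, with a size that does not depend on $B$.

\begin{proof}
\emph{Step 1: reduction to an angle.} Apply Lemma~\ref{data} with $\delta=1/n$ and $\Bb=\max\{\Gamma KB,C_1\}$. By Lemmas~\ref{invariant} and~\ref{progress}, the iterates of the exact Newton method satisfy $b(w_k)\le KB$ and $F(w_k)\to F^*$. Hence there is a minimizer $w^*$ with $b(w^*)\le KB$. By (P2), $b(w^*)\ge B/(2a)$.

On the set $\{w:|w-w^*|_{w^*}\le\frac12\}$ we have $cB\le b(w)\le CB$, and all Hessians agree up to constant factors. On its boundary $F-F^*\ge c/B$. For large $C_2$ it therefore contains the level set in the theorem. For $w$ in that level set and $g=\nabla F(w)\ne0$, it follows that
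\[
F(w)-\min_\alpha F(w+\alpha p)\le C\frac{(g^Tp)^2}{p^TH(w)p},\qquad g^TH(w)^{-1}g\le C\,(F(w)-F^*).
\]
By (P1), the relative decrease is at most $C\Psi$, where
\[
\Psi=\frac{(g^Tp)^2}{|p|_w^2\;g^T(I+ww^T)g}\in[0,1],
\]
and $\Psi=0$ if $p=0$. As a function of $w$, $g/\|g\|$ and the $T$ sampled features, $\Psi$ is continuous wherever the sample spans $\R^d$. A Gaussian sample does so almost surely. The empirical law of the features converges weakly to the Gaussian law, almost surely. So $\E\Psi$ converges to its value under Gaussian sampling along every convergent sequence of pairs $(w,g/\|g\|)$, and hence uniformly on compact sets. It remains to prove that $\E\Psi\le Cs^{-1}\log s$ for fixed $w,g$ and a Gaussian sample.

\emph{Step 2: notation.} Let $b=b(w)$. We redefine $s=bd/T$, which changes it by a bounded factor. Then $s$ is large, $s\le b$ and $s\le Cd$. Take the first axis along $w$, and rescale it so that $|\cdot|_w$ becomes the Euclidean norm. The sampled features become $\xi_j=(bz_j/\|w\|,h_j)$, with independent $z_j\sim N(0,\|w\|^2)$ and $h_j\sim N(0,I_{d-1})$. Since $\Psi$ is unaffected by scaling, we may take
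\[
\|g\|=1,\qquad A=\sum_{j=1}^T\phi(z_j)\xi_j\xi_j^T,\qquad p=A^{-1}g,\qquad\Psi=(g^Tp)^2/\|p\|^2 .
\]
Order the sample so that $|z_1|\le\dots\le|z_T|$, and put
\[
k=\lceil d/s\rceil+1,\qquad r=k+\lceil150\,k\log s\rceil,\qquad\theta=|z_{d-k}| .
\]
Then $r\le Cds^{-1}\log s\le d/4$. For $j\in\{k,r\}$, let $\Xi_j=[u_j\ \ G_j]$ have rows $\xi_1^T,\dots,\xi_{d-j}^T$, where $u_j$ is its first column. Let $P_j$ be the orthogonal projector onto its null space. Given the $z$'s, the matrix $G_j$ is standard Gaussian. By the inverse Wishart law,
\begin{equation}\label{radial}
\|P_je_1\|^2=\frac1{1+u_j^T(G_jG_j^T)^{-1}u_j}\quad\text{is distributed as}\quad\frac{\chi_j^2}{\chi_j^2+\|u_j\|^2}.
\end{equation}
The density of an unordered $|z_j|$ is at most $1/b$. Hence $|z_{j+i}|-|z_j|$ stochastically dominates $bU_i$, where $U_1\le\dots\le U_T$ are uniform order statistics on $[0,1]$.

\emph{Step 3: five events.} Each of the following fails with probability at most $C/s$.

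(a) $\sum_{j\le d}z_j^2\le ds^3$ and $\sum_{j\le d-r}z_j^2\ge d/2$. For the first bound, form $d$ disjoint groups of $\lfloor T/d\rfloor$ unordered samples. The smallest $z^2$ in a group has mean at most $Cs^2$, and Markov's inequality applies. For the second, the number of $j$ with $|z_j|\le1$ has mean at most $d/s$, so it exceeds $d/4$ with probability at most $4/s$. Note that (a) implies $\theta^2\le ds^3/k\le s^4$.

(b) $\theta-|z_{d-r}|\ge20\log s$. Failure has probability at most
\[
\Pr(bU_{r-k}<20\log s)\le\Big(\frac{20e\,(d/s)\log s}{r-k}\Big)^{r-k}\le e^{-(r-k)}\le1/s .
\]

(c) The vector $q=P_kg$ satisfies $\|q\|\ge cs^{-5}$. Write $g=(g_1,g_\perp)$. We use $\Pr(\chi_j^2\le j/s^2)\le C/s$, valid for all $j\ge1$. With \eqref{radial} and (a), this gives $\|P_ke_1\|\ge cs^{-3}$. The range of $P_k$ also contains $\{0\}\times\ker G_k$, a uniformly random subspace of $e_1^\perp$ of dimension $k-1\ge d/s$. The projection of $g_\perp$ on it has norm at least $s^{-2}\|g_\perp\|$, except with probability $C/s$. Thus
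\[
\|q\|\ge\max\{s^{-2}\|g_\perp\|,\ cs^{-3}|g_1|-\|g_\perp\|\}\ge cs^{-5}.
\]

(d) $q^TAq\le d(1+\theta^2)e^{-\theta}\|q\|^2$. Only the terms with $j>d-k$ contribute. Given the $z$'s and $G_k$, such a term has mean at most
\[
\phi(z_j)(1+2z_j^2)\|q\|^2\le C(1+\theta^2)e^{-\theta}\|q\|^2\,e^{-(|z_j|-\theta)/2}.
\]
The last factors have total expectation at most $\sum_{i\le T}\E e^{-bU_i/2}\le2T/b=2d/s$. Markov's inequality gives the claim.

(e) The smallest singular value of $\Xi_r$ is at least $\sqrt d/s^2$. It is at least that of $G_r$. An $i\times(i+j)$ standard Gaussian matrix $G$ with $i,j\ge2$ satisfies $\E\|G^\dagger\|\le e\sqrt{i+j}/j$ \cite[Proposition~10.2]{HMT}. Hence $\E\|G_r^\dagger\|\le es/\sqrt d$, and Markov's inequality applies.

\emph{Step 4: conclusion.} On these events, $g^Tp\ge(g^Tq)^2/q^TAq\ge ce^\theta/(ds^{14})$. Since $(g^Tp)^2\le\|p\|^2$,
\[
p^TAp=g^Tp\le Cds^{14}e^{-\theta}\|p\|^2 .
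\]
By (b), the first $d-r$ weights are at least $\frac14s^{20}e^{-\theta}$. Together with (e), this gives
\[
p^TAp\ge\tfrac14ds^{16}e^{-\theta}\|p-P_rp\|^2 .
\]
Thus $\|p-P_rp\|\le C\|p\|/s$, and $\Psi\le2\|P_rg\|^2+C/s^2$.

Given the $z$'s, the mean of $P_r$ commutes with all orthogonal maps that fix $e_1$. It therefore has the form $\mathrm{diag}(\pi_1,\pi_2I)$. Its trace is $r$, so $\pi_2\le r/(d-1)$. On the event (a), \eqref{radial} gives $\pi_1\le r/\|u_r\|^2\le2r/d$. We conclude that $\E\Psi\le4r/d+C/s\le Cs^{-1}\log s$.
\end{proof}

\section{Final Remarks}\label{sec:final}

For centered log-concave features and sufficiently many data, line search Newton methods need no trust region, continuation or added damping to converge at a universal rate. The analysis also suggests an explanation for the different sizes observed in \cite{BBN}. Near the solution, the curvature is carried by the points close to the decision boundary, and these form a fraction of order $F^*$ of the data. A uniform sample must be large enough to contain order $d$ of them, whereas the Hadamard transform spreads them over all rows. The bounds of Corollary~\ref{work} favor the sketch once $\bar rd/F^*$ exceeds $n\log n$.

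The scope of the results is limited in several ways. Assumption A.1 excludes an intercept and discrete features, and we have not tried to make the constants realistic. No rate is claimed once the objective falls below $1/B$. The test \eqref{inexact} measures the error in the $A_k$-norm, and differs from the Euclidean residual test used in the experiments of \cite{BBN}. The lower bound concerns uniform sampling with exact, unregularized solves, and says nothing about importance sampling or truncated CG.

\begin{thebibliography}{99}\small
\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.}, 23, 2010.
\bibitem{Bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 4, 2010.
\bibitem{BBN} A. S. Berahas, R. Bollapragada and J. Nocedal. An investigation of Newton-Sketch and subsampled Newton methods. arXiv:1705.06211.
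\bibitem{BoBN} R. Bollapragada, R. H. Byrd and J. Nocedal. Exact and inexact subsampled Newton methods for optimization. \emph{IMA J. Numer. Anal.}, 39, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BCNN} R. H. Byrd, G. M. Chin, W. Neveitt and J. Nocedal. On the use of stochastic Hessian information in optimization methods for machine learning. \emph{SIAM J. Optim.}, 21, 2011.
\bibitem{CS} E. J. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.}, 48, 2020.
\bibitem{Carmon} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{CLM} H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
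\bibitem{Doikov} N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742.
\bibitem{Erdogdu} M. A. Erdogdu. Newton-Stein method: an optimization method for GLMs via Stein's lemma. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Rev.}, 53, 2011.
\bibitem{KSJ} S. P. Karimireddy, S. U. Stich and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.
\bibitem{KS} A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 44, 2016.
\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{LWP} J. Lacotte, Y. Wang and M. Pilanci. Adaptive Newton sketch: linear-time optimization with quadratic convergence and effective Hessian dimensionality. arXiv:2105.07291.
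\bibitem{LWZ} X. Li, S. Wang and Z. Zhang. Do subsampled Newton methods work for high-dimensional data? arXiv:1902.04952.
\bibitem{LR} A. Lim and F. Roosta. Faithful-Newton framework: bridging inner and outer solvers for enhanced optimization. arXiv:2506.13154.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem{MBR} U. Marteau-Ferey, F. Bach and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. arXiv:1907.01771.
\bibitem{OB} D. M. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. \emph{Electron. J. Stat.}, 15, 2021.
\bibitem{PW} M. Pilanci and M. J. Wainwright. Newton sketch: a near linear-time optimization algorithm with linear-quadratic convergence. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem{RM} F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. \emph{Math. Program.}, 174, 2019.
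\bibitem{Tropp} J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.}, 3, 2011.
\end{thebibliography}

\appendix

\section{Properties of the Data}\label{app:data}

We prove Lemma~\ref{data} from two known facts about isotropic log-concave vectors, that is, those with mean zero and identity covariance.

First, their two-dimensional marginals are isotropic and log-concave. Every such density $f$ on $\R^2$ satisfies
\begin{equation}\label{density}
c_*\mathbf 1_{\{\|u\|\le c_*\}}\le f(u)\le C_*e^{-c_*(|u_1|+|u_2|)},
\end{equation}
with absolute constants $c_*\le1\le C_*$ \cite{LV,KS}.

Second, let $\bar d=d+\lceil\log^2(2n/\delta)\rceil$. With probability at least $1-\delta/2$,
\begin{equation}\label{sparse}
\sum_{i\in I}(x_i^Th)^2\le C\Big(\bar d+|I|\log^2\frac{2n}{|I|}\Big)\qquad\text{for all nonempty $I$ and all }\|h\|\le1 .
\end{equation}
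This is \cite[Theorem~3.6]{ALPT}, which gives \eqref{sparse} with failure probability $e^{-\sqrt{\bar d}}$ for $n\le e^{\sqrt{\bar d}}$ vectors in dimension $\bar d$. We apply it after appending independent Gaussian coordinates to the features.

\subsection*{The Population Hessian}
Write $z=x^Tw$, $b=b(w)$ and $\bar H(w)=\E[\phi(z)xx^T]$. For $|v|_w=1$ we claim that
\begin{equation}\label{pop}
\frac cb\le\E e^{-|z|}\le\E e^{-|z|/2}\le\frac Cb,\qquad\frac cb\le v^T\bar H(w)v\le\frac Cb,\qquad\E[\phi(z)(x^Tv)^4]\le\frac Cb .
\end{equation}
Estimates of this kind appear in \cite{OB,CLM}. Pass to a plane containing $w$ and $v$, with first axis along $w$. Then $v=(bt_1,t_2)$ with $t_1^2+t_2^2=1$. In the variables $\xi=bu_1$ and $u_2$, we have $z=\|w\|\xi/b$ and $x^Tv=t_1\xi+t_2u_2$, and the density is $b^{-1}f(\xi/b,u_2)$. By \eqref{density},
\[
e^{-|z|/2}f(\xi/b,u_2)\le Ce^{-c(|\xi|+|u_2|)},
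\]
which gives the upper bounds. The lower bounds follow by integrating over the disc $\xi^2+u_2^2\le c_*^2$, where $|z|\le1$ and $f\ge c_*$.

Next, there is an absolute $\gamma\in(0,1)$ such that
\begin{equation}\label{flat}
J(r):=e^T\bar H(w+re)e\le1.01\,J(0)
\end{equation}
whenever $\omega=\|w\|\ge1/\gamma$, $e\perp w$ is a unit vector and $|r|\le\gamma\omega$. To see this, write
\[
\omega J(r)=\iint\phi(z)\,u^2f\Big(\frac{z-ru}\omega,u\Big)\,dz\,du .
\]
Let $\eta\in(0,\frac12)$ and $|a_1|,|a_2|\le c_*\eta/2$. Then $(a_2,(1-\eta)u)=(1-\eta)(a_1,u)+\eta(a_3,0)$ with $|a_3|\le c_*$. Log-concavity and \eqref{density} give
\[
f(a_1,u)\le(C_*/c_*)^\eta f(a_2,(1-\eta)u).
\]
We apply this with $a_1=(z-ru)/\omega$ and $a_2=z/\omega$ on the square $Q=\{|z|,|u|\le c_*\eta/(4\gamma)\}$. The result is
\[
\omega J(r)\le\frac{(C_*/c_*)^\eta}{(1-\eta)^3}\,\omega J(0)+C_*\iint_{Q^c}e^{-|z|-c_*|u|}u^2\,dz\,du .
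\]
By \eqref{pop}, $\omega J(0)\ge c$. Choosing first $\eta$ and then $\gamma$ small proves \eqref{flat}.

\subsection*{Uniform Concentration}
Let $\varepsilon>0$ be a small absolute constant; $C_1$ is chosen after it. For $b(w)\le\Bb$ and $s^2+\|h\|^2\le1$, put
\[
v=sw+h,\qquad Y=\phi(z)(x^Tv)^2=\phi(z)(sz+x^Th)^2 .
\]
Every $v$ with $|v|_w\le1$ has this form. Let $U_0=C/\varepsilon$ and $U_1=C\log^2\Bb$, so that $4\le U_0\le U_1$ when $C_1$ is large. Let $\psi$ be any of the functions
\[
e^{-|z|},\qquad e^{-|z|/2},\qquad\min\{Y,U_0\},\qquad\min\{Y,U_1\}.
\]
It takes values in $[0,U_1]$ and has mean at most $C/b$. By Bernstein's inequality, its empirical average deviates from its mean by more than $\varepsilon/(4b)$ with probability at most $2\exp(-c\varepsilon^2n/(U_1\Bb))$.

Since $|\phi'|\le\phi$ and $|z|\sqrt{\phi(z)}\le1$, the function $\psi$ is $CU_1$-Lipschitz in $(z,x^Th,s)$. Taking $|I|=n$ in \eqref{sparse} gives the upper bound in (P3). Hence both the average and the mean of $\psi$ are $CU_1$-Lipschitz in $(w,h,s)$. The parameter set has a net of mesh $c\varepsilon/(U_1\Bb)$ with at most $\exp(Cd\log\Bb)$ points. By a union bound and the hypothesis on $n$, with probability at least $1-\delta$ we have \eqref{sparse} and
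\begin{equation}\label{uniform}
\Big|\frac1n\sum_i\psi(x_i)-\E\psi\Big|\le\frac\varepsilon b\qquad\text{for all parameters and all four functions.}
\end{equation}

We now remove the truncation. In the population, \eqref{pop} gives $\E(Y-U_0)_+\le\E Y^2/U_0\le\varepsilon/b$. In the sample, let $I=\{i:Y_i>U_1\}$ and $V=\sum_{i\in I}(x_i^Th)^2$. Because $\sqrt Y\le1+|x^Th|/2$, we have $Y_i\le(x_i^Th)^2$ on $I$. In particular $|I|\le V/U_1$. Distinguishing the cases $|I|\ge n/\Bb^2$ and $|I|<n/\Bb^2$ in \eqref{sparse}, we get
\[
V\le C\bar d+C|I|\log^2\Bb+Cn\Bb^{-3/2}.
\]
The middle term is at most $V/2$ if the constant in $U_1$ is large. Hence $V/n\le\varepsilon/\Bb$ when $C_1$ is large. For $|v|_w=1$ we conclude that
\begin{equation}\label{close}
|v^TH(w)v-v^T\bar H(w)v|\le\frac{3\varepsilon}b,\qquad\frac1n\sum_i\min\{Y_i,U_0\}\ge v^TH(w)v-\frac{5\varepsilon}b .
\end{equation}

For small $\varepsilon$, \eqref{pop} and the first inequality give $0.99\,\bar H\preceq H\preceq1.01\,\bar H$. This proves (P1) and, with \eqref{flat}, also (P4). Dividing the second inequality by $v^TH(w)v\ge c/b$ gives (P5).

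Property (P2) follows from \eqref{pop} and \eqref{uniform}. Indeed, $\ell(z)\ge\frac12e^{-|z|}$, and the even function $\ell(z)-z\ell'(z)$ lies between $0$ and $2e^{-|z|/2}$.

Finally, if $\|w\|$ equals a large absolute constant, then $\frac1n\sum_ie^{-|x_i^Tw|/2}\le1/e$. Jensen's inequality gives $\frac1n\sum_i|x_i^Tw|\ge2$, and the lower bound in (P3) follows by homogeneity. \qed

\section{The Hessian Approximations}\label{app:hess}

We prove Lemma~\ref{hess}. Put $\delta'=\delta/N=e^{-\beta}$. The concentration inequalities used here can be found in \cite{BLM}.

\subsection*{A Lower Tail Bound}
We use the truncation method of Koltchinskii and Mendelson \cite{KM}. Let $\xi\in\R^d$ satisfy $\E\xi\xi^T=I$ and
\begin{equation}\label{trunc}
\E\min\{(\xi^Tv)^2,U\}\ge0.95\qquad\text{for all unit vectors }v .
\end{equation}
Then $M\ge CU(d+\beta)$ independent copies satisfy $\frac1M\sum_j\xi_j\xi_j^T\succeq0.9\,I$ with probability at least $1-\delta'/4$.

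To see this, let $\Delta$ be the largest amount, over unit $v$, by which the empirical average in \eqref{trunc} falls short of its mean. The function $\min\{t^2,U\}$ is $2\sqrt U$-Lipschitz. Symmetrization and contraction give $\E\Delta\le C\sqrt{Ud/M}$. The summands lie in $[0,U]$ and have variance at most $U$. By Talagrand's inequality,
\[
\Delta\le C\big(\sqrt{Ud/M}+\sqrt{U\beta/M}+U\beta/M\big)\le0.05
\]
with the stated probability.

\subsection*{Subsampling}
Take $\xi=\sqrt{\phi(x_i^Tw)}\,H^{-1/2}x_i$, with $i$ uniform. By (P5), condition \eqref{trunc} holds with $U=ab$. Hence $\Hh\succeq0.9H$ with probability at least $1-\delta'/4$. The quantity $w^T\Hh w$ is an average of independent terms $\phi(z)z^2\in[0,1]$ with mean at most $a/b$. By Chernoff's inequality, it exceeds $2a/b$ with probability at most $e^{-aT/(3b)}\le\delta'/4$.

\subsection*{Sketching}
The matrix $V=ZH^{-1/2}$ has orthonormal columns. Given $D$, let $\xi^T$ be a uniform row of $\sqrt{n'}\,WDV$, so that $\E\xi\xi^T=I$. We show that \eqref{trunc} now holds with an absolute constant $U$.

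Let $\eta=1/200$ and $U=3/\eta^2$. Let $Q\subset\R^{n'}$ be the centered cube of half-width $\sqrt{U/n'}$. The left side of \eqref{trunc} is the squared norm of the projection of the unit vector $WDVv$ onto $Q$. As $(1-4\eta)^2>0.95$, it suffices to prove that $\mathrm{dist}(WDVv,Q)\le4\eta$ for all unit $v$.

Fix $v$, and clip the entries of $Vv$ at $\pm\sqrt{ab/n}$ to obtain $u$. By (P5), $\|Vv-u\|\le\eta$. Each entry of $WDu$ has fourth moment at most $3/n'^2$, so
\[
\E\,\mathrm{dist}(WDu,Q)^2\le3/U=\eta^2 .
\]
This distance is a convex function of the signs, with Lipschitz constant $\|u\|_\infty$. By the convex concentration inequality, it exceeds $2\eta$ with probability at most $\exp(-\eta^2n/(8ab))$. We take a union bound over an $\eta$-net of the sphere with at most $(3/\eta)^d$ points. Clipping and passing to the net each add at most $\eta$ to the distance. Since $n\ge C\Bb(d+\beta)$, condition \eqref{trunc} holds with probability at least $1-\delta'/4$ over $D$. The lower tail bound then gives $\Hh\succeq0.9H$, except with total probability $\delta'/2$.

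It remains to bound $w^T\Hh w=\frac1m\|SZw\|^2$. Let $\sigma^2=\|Zw\|^2\le a/b$ and $U'=2\log(8m/\delta')$. By Hoeffding's inequality, all $m$ squared entries of $SZw$ are at most $U'\sigma^2$, except with probability $\delta'/4$. Given $D$, these squared entries, truncated at $U'\sigma^2$, are independent with mean at most $\sigma^2$. Their average exceeds $2\sigma^2$ with probability at most $e^{-m/(3U')}$. This is at most $\delta'/4$ when $m\ge C\beta^2$. \qed

\end{document}
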